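\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\lam{\lambda}
\def\rank{\operatorname{rank}}
\def\tr{\operatorname{tr}}
\def\U{\mathrm{U}}
\def\Or{\mathrm{O}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}

\title{Sharp size bounds for continuous linearizations of system matrices and transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiedler pencils of a system matrix depend continuously on its coefficients, but their size is dictated by the dimensions and degrees of the blocks. Minimal linearizations can be far smaller, but they jump when a rank drops. We determine the worst-case price of continuity over a paracompact parameter space of covering dimension $q$. A continuous family of complex matrix polynomials of bounded degree, each of which has a strongly minimal linearization with at most $r$ states, has a continuous linearization with $r+\lfloor q/2\rfloor$ states. More generally, a continuous family of strictly proper transfer functions has a continuous realization of order $r+s\lfloor q/2\rfloor$, provided that its pole polynomials divide a continuous monic polynomial of degree $r$ whose roots are among those of a continuous monic polynomial of degree $s$. For an analytic family on a connected manifold, it suffices that the McMillan degree be at most $r$ and the number of distinct poles at most $s$. The poles may move, collide and cancel, and the bounds do not depend on the numbers of inputs and outputs. The bounds for continuous families are attained on suitable compact spaces for all $q$ and $1\le s\le r$. For real realizations and $q\ge1$ the sharp bound is $r+sq$. Continuity cannot be improved to H\"older continuity with exponent greater than $1/2$, even for Lipschitz families.
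\end{abstract}

\section{Introduction}
Let $\C[\lam]^{p\times m}$ and $\C(\lam)^{p\times m}$ stand for the $p\times m$ polynomial and rational matrices. A pencil $L(\lam)$ is a \emph{linearization}~\cite{GLR} of $P(\lam)=\sum_j\lam^jP_j\in\C[\lam]^{p\times m}$ if
\begin{equation}\label{lin}
U(\lam)L(\lam)V(\lam)=I_N\oplus P(\lam)
\end{equation}
for some unimodular $U(\lam)$ and $V(\lam)$. We call $N$ the \emph{number of states} of $L(\lam)$.

A basic source of matrix polynomials is the multivariable system
\[
A\Big(\frac{d}{dt}\Big)v(t)=Bu(t),\qquad y(t)=Cv(t)+D\Big(\frac{d}{dt}\Big)u(t),
\]
in which $A(\lam)\in\C[\lam]^{n\times n}$ is regular of degree $d_A$ and $D(\lam)\in\C[\lam]^{m\times m}$ has degree $d_D$. Its Rosenbrock system matrix~\cite{Ros} and its transfer function are
\begin{equation}\label{sys}
\mathcal S(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\ \hline C&D(\lam)\end{array}\right],\qquad
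R(\lam)=D(\lam)+CA(\lam)^{-1}B .
\end{equation}
Behera and Bist~\cite{BB}, following~\cite{AB,DDM}, construct Fiedler pencils of $\mathcal S(\lam)$ with $n(d_A-1)+m(d_D-1)$ states. These pencils, like block Kronecker pencils~\cite{DLPV}, are filled with copies of the coefficients. Hence they vary continuously when the system depends continuously on parameters. On the other hand, their size takes no account of low rank in the coefficients or of cancellation in $R(\lam)$.

Much smaller pencils often exist for an individual problem~\cite{SB,DQV}. The strongly minimal linearizations of Dopico, Quintana and Van Dooren~\cite{DQV} need only $\nu(P)=\rank[P_{i+j}]_{i,j\ge1}$ states. They are obtained by rank decisions, however, and even their size changes when this rank drops.

This paper asks how small a linearization can be if it must remain continuous in the parameters. We ask the same about state-space realizations of transfer functions. Let the parameter $x$ range over a paracompact space $X$ of covering dimension at most $q$, for instance any subset of $\R^q$. We prove the following.
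\begin{itemize}
\item[(1)] A continuous family of matrix polynomials of bounded degree with $\nu(P_x)\le r$ has a continuous linearization with $r+\lfloor q/2\rfloor$ states. For each $x$ it is a strongly minimal linearization padded with an identity block (Theorem~\ref{thm:poly}).
\item[(2)] Let $W_x$ be a continuous family of strictly proper transfer functions. Suppose that the pole polynomial of $W_x$ divides $\varphi_x$ and that every root of $\varphi_x$ is a root of $\theta_x$, where $\varphi_x$ and $\theta_x$ are continuous monic polynomials of degrees $r$ and $s$. Then $W_x$ has a continuous realization of order
\[
r+s\lfloor q/2\rfloor .
\]
For real data and $q\ge1$ there is a real one of order $r+sq$ (Corollary~\ref{cor:main}). One may always take $\theta_x=\varphi_x$, and the existence of some $\varphi_x$ is necessary for a continuous realization of any order.
\item[(3)] For an analytic family on a connected manifold, the order $r+s\lfloor q/2\rfloor$ suffices as soon as each $W_x$ has McMillan degree at most $r$ and at most $s$ distinct poles (Corollary~\ref{cor:an}).
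\item[(4)] The bounds in (1) and (2) are attained on suitable compact spaces for all $1\le s\le r$ and all $q$ considered there (Theorem~\ref{thm:sharp}). No bound in terms of $r$ and $q$ holds if H\"older continuity with exponent greater than $1/2$ is required, even for Lipschitz families (Example~\ref{ex:holder}).
\end{itemize}
Statement (1) is the case $s=1$ of (2), with the single pole at $\lam=\infty$. The dimensions and degrees of the blocks in (\ref{sys}) do not enter any of the bounds.

Realization with parameters is a classical subject. If the McMillan degree is a constant $r$, then the minimal state spaces form a vector bundle; see Hazewinkel~\cite{Haz}. Adding a complementary bundle gives a realization of order $r+\lfloor q/2\rfloor$. When the degree drops there is no such bundle, and (4) shows that this bound becomes false. For polynomial dependence on at most two parameters, realizations whose order is the generic degree exist, but this fails for three parameters~\cite{RS}. For general families with a continuous common denominator of degree $r$, the block companion form has order $r\min(p,m)$. For a single, fixed, simple pole, $W_x=M(x)/z$, the problem is to embed a continuous field of Hilbert spaces in a trivial one. Over locally compact spaces that case of the upper bound follows from the embedding theorem of Robert and Tikuisis~\cite{RT}. We know of no earlier sharp bound that allows higher-order or moving poles together with a drop in degree.

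Our proof uses three known tools: the norm-balanced realizations of Helmke~\cite{Hel}, which are an instance of Kempf--Ness theory~\cite{KN}; Neeman's retraction~\cite{Nee} onto normal matrices; and Michael's selection theorem~\cite{Mic}. The selection theorem does not apply to the sets of balanced realizations, which are not connected enough. The new step is to select a realization together with an isospectral path to a fixed reference matrix. The resulting sets are highly connected, and they stay so locally where poles collide or cancel.

Section~\ref{sec:basic} collects the facts that we need. Section~\ref{sec:real} constructs continuous realizations, and Section~\ref{sec:lin} turns them into linearizations. The lower bounds are proved in Section~\ref{sec:lower}.

{\bf Notation.} The norm of a matrix is its Frobenius norm, $F^*$ is the conjugate transpose of $F$, and $[F,F']=FF'-F'F$. For a subspace $M\subseteq\C^N$, the group of unitary matrices that are the identity on $M^\perp$ is written $\U(M)$. The open ball with centre $y$ and radius $\delta$ is $B(y,\delta)$. Paracompact spaces are Hausdorff, $\dim$ of a space is its covering dimension, and analytic means real analytic.

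\section{Basic Concepts}\label{sec:basic}

\begin{definition}
Let $W(z)=\sum_{j\ge0}W_jz^{-j-1}\in\C(z)^{p\times m}$ be strictly proper. A \emph{realization} of $W$ of \emph{order} $N$ is a triple $\xi=(F,G,H)\in\C^{N\times N}\times\C^{N\times m}\times\C^{p\times N}$ with $W(z)=H(zI-F)^{-1}G$, that is, $W_j=HF^jG$ for all $j$. Its \emph{characteristic polynomial} is $\det(zI-F)$. A nonsingular $T$ acts by $T\cdot\xi=(TFT^{-1},TG,HT^{-1})$.
\end{definition}

The following facts can be found in~\cite{Kai}. A realization has least order if and only if it is reachable and observable, and it is then called minimal. Any two minimal realizations are related by some $T$. Their characteristic polynomial is the \emph{pole polynomial} $\psi_W$, and it divides the characteristic polynomial of every realization of $W$. The \emph{McMillan degree} $\deg\psi_W$ is the rank of the Hankel matrix $[W_{i+j}]_{i,j\ge0}$.

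Let $R(\lam)=\sum_{j\ge0}\lam^jR_j$ be a rational matrix with no pole at $0$. Put
\[
W_R(z):=zR(1/z)-zR_0-R_1=\sum_{j\ge0}R_{j+2}z^{-j-1},\qquad \nu(R):=\rank[R_{i+j}]_{i,j\ge1}.
\]
Thus $\nu(R)$ is the McMillan degree of $W_R$. Each realization $(F,G,H)$ of $W_R$ of order $N$ gives a pencil with $N$ states,
\begin{equation}\label{pencil}
L(\lam)=\left[\begin{array}{c|c}I_N-\lam F&-\lam G\\ \hline \lam H&R_0+\lam R_1\end{array}\right].
\end{equation}
Its transfer function, the Schur complement of its leading block, is $R(\lam)$. Conversely, take a partitioned pencil with transfer function $R(\lam)$ whose leading block is nonsingular at $0$. Constant block operations bring it to the form (\ref{pencil}), so it has at least $\nu(R)$ states.

If $(F,G,H)$ is minimal, then the first block row and the first block column of (\ref{pencil}) have full rank for every $\lam\in\C$, and so do their coefficients of $\lam$. Such a pencil is called a \emph{strongly minimal linearization} of $R(\lam)$. It determines the complete pole and zero structure of $R(\lam)$ and has the same minimal indices~\cite[Section~2.1]{DQV}.

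\begin{definition}
A family $(W_x)_{x\in X}$ of strictly proper rational matrices is \emph{continuous} if each coefficient $W_j$ is continuous in $x$. A family of polynomials is \emph{continuous} if the degrees are bounded and the coefficients are continuous. Analytic families are defined in the same way. A \emph{continuous realization} of $(W_x)$ is a continuous map $x\mapsto\xi(x)$, into the triples of one fixed order, such that $\xi(x)$ realizes $W_x$. A \emph{continuous linearization} of $(P_x)$ consists of continuous families $L_x,U_x,V_x$ that satisfy (\ref{lin}).
\end{definition}

A space is \emph{$\ell$-connected} if it is nonempty and every map into it from a sphere of dimension at most $\ell$ is null-homotopic. The \emph{homotopy fibre} of a map $f:E\to E'$ over $b\in E'$ is the space of pairs $(e,\gamma)$, where $e\in E$ and $\gamma$ is a path in $E'$ from $f(e)$ to $b$. The map is \emph{$\ell$-connected} if all its homotopy fibres are $(\ell-1)$-connected. We use the following standard facts~\cite[Chapter~4]{Hat}.
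\begin{itemize}
\item[(T1)] Compositions and products of $\ell$-connected maps are $\ell$-connected. Connectivity of a map is unchanged when its source and target are replaced compatibly by weakly equivalent spaces.
\item[(T2)] The homotopy fibres of a fibre bundle are weakly equivalent to its fibres. The inclusion of a fibre in the total space is $\ell$-connected if the base is $\ell$-connected, and it is a weak equivalence if the base is contractible.
\item[(T3)] The Stiefel manifold $\U(a)/\U(b)$ is $2b$-connected, and $\Or(a)/\Or(b)$ is $(b-1)$-connected. Complex flag manifolds are simply connected.
\end{itemize}
For a compact Lie group, every equivariant map from one orbit to another is a surjective fibre bundle. An orbit of a linear action is a compact submanifold, so every point close enough to it has a unique nearest point on it.

\begin{theorem}[{Michael~\cite[Theorem~1.2]{Mic}}]\label{thm:mic}
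Let $X$ be paracompact with $\dim X\le\ell+1$, and let $Y$ be a complete metric space. Let $\Phi(x)\subseteq Y$ be closed and $\ell$-connected for each $x\in X$. Assume that
\begin{itemize}
\item[(a)] $\{x:\Phi(x)\cap\Omega\ne\emptyset\}$ is open for every open $\Omega\subseteq Y$;
\item[(b)] for every $y\in\bigcup_x\Phi(x)$, each neighbourhood $\Omega$ of $y$ contains a neighbourhood $\Omega'$ such that, for all $x$, every map from a sphere of dimension at most $\ell$ into $\Phi(x)\cap\Omega'$ is null-homotopic in $\Phi(x)\cap\Omega$.
\end{itemize}
Then there is a continuous map $\phi:X\to Y$ with $\phi(x)\in\Phi(x)$ for all $x$.
\end{theorem}

\section{Continuous realizations of transfer functions}\label{sec:real}
Fix $p$, $m$ and $N$, and put $K=\U(N)$. The group $K$ acts isometrically on triples, with $\|\xi\|^2=\|F\|^2+\|G\|^2+\|H\|^2$, and on $N\times N$ matrices by conjugation. The stabilizer of a point $v$ is written $K_v$.

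\begin{definition}
A triple $\xi=(F,G,H)$ is \emph{balanced} if
\[
\mu(\xi):=[F,F^*]+GG^*-H^*H=0 .
\]
Let $Z_0$ be the set of pairs $w=(W,\chi)$ in which $W$ is strictly proper and $\chi$ is a monic multiple of $\psi_W$ of degree $N$. For $k\ge1$, let $Z_k$ consist of those $w\in Z_0$ for which every root of $\chi$ is a root of $\chi/\psi_W$ of multiplicity at least $k$. For $w\in Z_0$, let $\cE_w$ be the set of balanced realizations of $W$ with characteristic polynomial $\chi$. Let $\cN_w$ be the $K$-orbit formed by the normal matrices with characteristic polynomial $\chi$.
\end{definition}

We give $Z_0$ the topology of convergence of all coefficients. By the Cayley--Hamilton theorem, $\chi$ and $W_0,\ldots,W_{N-1}$ determine the remaining $W_j$ continuously, so $Z_0$ is a subspace of a Euclidean space. The next three lemmas are special cases of results in~\cite{KN,Hel,Nee}. We prove them in the form needed here.

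\begin{lemma}\label{lem:bal}
For $w=(W,\chi)\in Z_0$, the set $\cE_w$ is a single $K$-orbit. Every $\xi\in\cE_w$ is the orthogonal direct sum of a minimal realization of $W$ and a triple $(F',0,0)$, where $F'$ is normal with characteristic polynomial $\chi/\psi_W$. Moreover $K_\xi=\prod_\zeta\U(M'_\zeta)$, where the $M'_\zeta$ are the eigenspaces of $F'$.
\end{lemma}

\begin{proof}
The realizations of $W$ with characteristic polynomial $\chi$ form a nonempty closed set that is invariant under $\mathrm{GL}_N$. For Hermitian $Y$, the derivative of $\|e^{tY}\cdot\xi\|^2$ at $t=0$ is $2\tr(Y\mu(\xi))$. An element of least norm is therefore balanced, and $\cE_w\ne\emptyset$.

Let $\xi\in\cE_w$, and let $\Pi$ be the orthogonal projector onto its unobservable subspace $M'$. Since $F\Pi=\Pi F\Pi$ and $H\Pi=0$,
\[
0=\tr(\Pi\mu(\xi))=\|\Pi F(I-\Pi)\|^2+\|\Pi G\|^2 .
\]
Thus $M'$ is invariant under $F^*$ and is annihilated by $G^*$. In other words, $M'$ lies in the unobservable subspace of $(F^*,H^*,G^*)$, which is the orthogonal complement of the reachable subspace of $\xi$. The triple $(F^*,H^*,G^*)$ is also balanced, so the opposite inclusion holds too. Hence $\xi$ splits into a minimal balanced triple on $M'^\perp$ and a balanced triple $(F',0,0)$ on $M'$. The latter condition says that $F'$ is normal. A unitary matrix fixes $\xi$ exactly when it is the identity on the reachable subspace and commutes with $F'$. This gives $K_\xi$.

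It remains to prove uniqueness. Normal matrices with the same characteristic polynomial are unitarily similar. Let $\xi_1$ and $\xi_2=Te^Y\cdot\xi_1$ be minimal and balanced, with $T$ unitary and $Y$ Hermitian. In an orthonormal eigenbasis of $Y$, each entry $c_i$ of $\xi_1$ is multiplied by some $e^{ta_i}$, $a_i\in\R$, under $e^{tY}$. The convex function $\|e^{tY}\cdot\xi_1\|^2=\sum_i|c_i|^2e^{2ta_i}$ has zero derivative at $t=0$ and at $t=1$. So $a_i=0$ whenever $c_i\ne0$. Therefore $e^Y\cdot\xi_1=\xi_1$ and $\xi_2=T\cdot\xi_1$.
\end{proof}

\begin{lemma}\label{lem:proper}
Let $w_i\in Z_0$ converge coefficientwise to a pair $w$, and let $\xi_i\in\cE_{w_i}$. Then $w\in Z_0$, the sequence $(\xi_i)$ is bounded, and all its limit points lie in $\cE_w$.
\end{lemma}

\begin{proof}
Suppose that $\|\xi_i\|\to\infty$ along a subsequence. Along it, a limit point of $\xi_i/\|\xi_i\|$ is a balanced triple of norm one that realizes $0$ and has characteristic polynomial $z^N$. By Lemma~\ref{lem:bal} it equals $(F',0,0)$ with $F'$ normal and nilpotent. Then $F'=0$, a contradiction. The other assertions follow by continuity.
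\end{proof}

\begin{lemma}\label{lem:rho}
There is a continuous $K$-equivariant map $\rho$ from $\C^{N\times N}$ to the normal matrices that preserves the characteristic polynomial. If $F$ is the orthogonal direct sum of some matrix and a normal matrix $F'$, then $\rho(F)$ also has $F'$ as a summand, on the same subspace.
\end{lemma}

\begin{proof}
We use the gradient flow argument presented in~\cite{Ler}. Put $g(F)=\|[F,F^*]\|^2$ and consider
\[
\dot F=-\tfrac14\nabla g(F)=-[[F,F^*],F].
\]
This flow is isospectral and $K$-equivariant. It respects orthogonal direct sums and fixes normal matrices. As $g$ is homogeneous of degree four, $\frac{d}{dt}\|F\|^2=-2g(F)$. Hence the flow exists for all $t\ge0$ and preserves every closed ball centred at $0$. Since $g$ does not increase, $g(F(t))\le\|F(0)\|^2/(2t)$.

By homogeneity, $\nabla g$ vanishes only where $g$ does. By the \L ojasiewicz gradient inequality and compactness, on each closed ball there are $c>0$ and $0<\alpha<1$ with $\|\nabla g\|\ge cg^\alpha$. On a nonconstant trajectory this gives $\frac{d}{dt}g^{1-\alpha}\le-c(1-\alpha)\|\dot F\|$. The length of the trajectory after time $t$ is therefore at most a constant times $g(F(t))^{1-\alpha}$. So the flow converges uniformly on balls as $t\to\infty$, and its limit $\rho$ has all the stated properties.
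\end{proof}

For $\xi=(F,G,H)$ put $f(\xi):=\rho(F)$. Then $f:\cE_w\to\cN_w$ is an equivariant map between orbits. For $\xi\in\cE_w$ and a root $\zeta$ of $\chi$, let $M_\zeta$ be the corresponding eigenspace of $f(\xi)$. Let $M'_\zeta$ be that of $F'$, possibly zero. Lemmas~\ref{lem:bal} and~\ref{lem:rho} give
\begin{equation}\label{stab}
K_{f(\xi)}=\prod_\zeta\U(M_\zeta),\qquad K_\xi=\prod_\zeta\U(M'_\zeta),\qquad M'_\zeta\subseteq M_\zeta .
\end{equation}
The condition $w\in Z_k$ says that $\dim M'_\zeta\ge k$ for all $\zeta$.

If $F'$ has two distinct eigenvalues, then $\cE_w=K/K_\xi$ has a nonzero second homotopy group, however large the multiplicities are. For this reason we apply Theorem~\ref{thm:mic} to the following sets instead.

\begin{definition}
For $w=(W,\chi)\in Z_0$, let $\Lambda(w)\in\cN_w$ be the image under $\rho$ of the Frobenius companion matrix of $\chi$. Let $Y$ be the Banach space of pairs $(\xi,\gamma)$, where $\xi$ is a triple and $\gamma:[0,1]\to\C^{N\times N}$ is continuous, with the norm $\max\{\|\xi\|,\max_t\|\gamma(t)\|\}$. Define
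\[
\Phi(w):=\{(\xi,\gamma)\in Y:\ \xi\in\cE_w,\ \gamma([0,1])\subseteq\cN_w,\ \gamma(0)=f(\xi),\ \gamma(1)=\Lambda(w)\}.
\]
\end{definition}

Note that $\Lambda(w)$ is continuous in $w$.

\begin{lemma}\label{lem:global}
For $w\in Z_k$, the set $\Phi(w)$ is closed and $2k$-connected.
\end{lemma}

\begin{proof}
It is closed because $\cE_w$ and $\cN_w$ are compact. It is a homotopy fibre of the bundle $f:\cE_w\to\cN_w$. By (\ref{stab}), the fibre of this bundle is $\prod_\zeta\U(M_\zeta)/\U(M'_\zeta)$. Now apply (T2) and (T3).
\end{proof}

The next lemma is the main step. It controls $\Phi$ near the points at which poles collide or cancel.

\begin{lemma}\label{lem:local}
Let $w_0\in Z_k$, $y_0=(\xi_0,\gamma_0)\in\Phi(w_0)$ and $\delta>0$. There is $\delta'>0$ such that, for every $w\in Z_k$ close enough to $w_0$, some $2k$-connected set $\Phi'(w)$ satisfies
\begin{equation}\label{sandwich}
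\Phi(w)\cap B(y_0,\delta')\subseteq\Phi'(w)\subseteq\Phi(w)\cap B(y_0,2\delta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda_0=f(\xi_0)$, $\Gamma_0=K_{\xi_0}$ and $\Delta_0=K_{\Lambda_0}$.

\emph{Step 1: comparison of orbits.} For $w$ near $w_0$ we choose $\xi_w\in\cE_w$ such that
\begin{equation}\label{incl}
\Gamma:=K_{\xi_w}\subseteq\Gamma_0,\qquad \Delta:=K_{f(\xi_w)}\subseteq\Delta_0,
\end{equation}
and such that $\epsilon_w:=\max\{\|\xi_w-\xi_0\|,\|f(\xi_w)-\Lambda_0\|\}$ tends to $0$ as $w\to w_0$. The choice need not be continuous in $w$.

Since $\Lambda(w)\to\Lambda(w_0)$, the matrix $\Lambda(w)$ has a unique nearest point on $\cN_{w_0}$. Applying an element of $K$, we obtain $\Lambda_w\in\cN_w$ whose nearest point is $\Lambda_0$, and $\Lambda_w\to\Lambda_0$. Pick $\xi\in\cE_w$ with $f(\xi)=\Lambda_w$. By Lemma~\ref{lem:proper}, as $w\to w_0$ the point $\xi$ approaches the set $\cE_{w_0}\cap f^{-1}(\Lambda_0)=\Delta_0\cdot\xi_0$. So it has a unique nearest point on this orbit. Applying an element of $\Delta_0$, we obtain $\xi_w$ whose nearest point on $\Delta_0\cdot\xi_0$ is $\xi_0$. The nearest point of $f(\xi_w)$ on $\cN_{w_0}$ is still $\Lambda_0$, and $\epsilon_w\to0$.

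An element of $\Delta$ fixes $f(\xi_w)$ and hence its nearest point $\Lambda_0$. Thus $\Delta\subseteq\Delta_0$. An element of $\Gamma\subseteq\Delta\subseteq\Delta_0$ preserves $\Delta_0\cdot\xi_0$ and fixes $\xi_w$, so it fixes $\xi_0$. This proves (\ref{incl}).

By (\ref{incl}), the formulas
\[
a(T\cdot\xi_w)=T\cdot\xi_0,\qquad b(T\cdot f(\xi_w))=T\cdot\Lambda_0\qquad(T\in K)
\]
define fibre bundles $a:\cE_w\to\cE_{w_0}$ and $b:\cN_w\to\cN_{w_0}$. They satisfy $b\circ f=f\circ a$, and they move each point by at most $\epsilon_w$. The map $f$ sends the fibre $a^{-1}(\xi_0)$ into the fibre $b^{-1}(\Lambda_0)$, and this restriction is the natural map
\begin{equation}\label{fibmap}
\Gamma_0/\Gamma\longrightarrow\Delta_0/\Delta .
\end{equation}

\emph{Step 2: the map (\ref{fibmap}) is $(2k+1)$-connected.} Let $M'_\zeta\subseteq M_\zeta$ be the subspaces in (\ref{stab}) for $\xi_0$, and let $Q'_\omega\subseteq Q_\omega$ be those for $\xi_w$. The group $\U(Q_\omega)$ lies in $\Delta_0$, so it commutes with the orthogonal projectors onto the $M_\zeta$. It contains the reflection whose $(-1)$-eigenspace is $Q_\omega$, so these projectors preserve $Q_\omega$. It also acts irreducibly on $Q_\omega$. Hence $Q_\omega$ lies in a single $M_\zeta$, and we write $\omega\in J_\zeta$. Thus $M_\zeta=\bigoplus_{\omega\in J_\zeta}Q_\omega$.

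The reflection with $(-1)$-eigenspace $Q'_\omega$ lies in $\Gamma_0$, which acts trivially on the orthogonal complement of $\bigoplus_\zeta M'_\zeta$. Hence $Q'_\omega\subseteq M'_\zeta$ for $\omega\in J_\zeta$. Consequently (\ref{fibmap}) is the product over $\zeta$ of the composite maps
\begin{equation}\label{factor}
\U(M'_\zeta)\Big/\prod_{\omega\in J_\zeta}\U(Q'_\omega)\ \longrightarrow\
\U(M_\zeta)\Big/\prod_{\omega\in J_\zeta}\U(Q'_\omega)\ \longrightarrow\
\U(M_\zeta)\Big/\prod_{\omega\in J_\zeta}\U(Q_\omega).
\end{equation}
We have $\dim M'_\zeta\ge k$ and $\dim Q'_\omega\ge k$. There are three cases.

\emph{Case I:} $\dim M'_\zeta\ge k+1$. The first map in (\ref{factor}) is the inclusion of a fibre in a bundle over $\U(M_\zeta)/\U(M'_\zeta)$, and this base is $(2k+2)$-connected. The second map is a bundle with the $2k$-connected fibre $\prod_{\omega\in J_\zeta}\U(Q_\omega)/\U(Q'_\omega)$. Both maps are $(2k+1)$-connected by (T2), and so is their composite.

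\emph{Case II:} $\dim M'_\zeta=k\ge1$. The $Q'_\omega$ with $\omega\in J_\zeta$ are mutually orthogonal subspaces of $M'_\zeta$ of dimension at least $k$. So $J_\zeta$ has a single element $\omega$, with $Q'_\omega=M'_\zeta$ and $Q_\omega=M_\zeta$. The source and the target of (\ref{factor}) are both points.

\emph{Case III:} $\dim M'_\zeta=k=0$. The source is a point and the target is a flag manifold, so the map is $1$-connected by (T3).

By (T1), this completes Step 2.

\emph{Step 3: the set $\Phi'(w)$.} Choose contractible open neighbourhoods $\Omega'$ of $\Lambda_0$ in $\cN_{w_0}$ and $\Omega$ of $\xi_0$ in $\cE_{w_0}$, of diameter less than $\delta$, with $f(\Omega)\subseteq\Omega'$. Choose $\delta'>0$ such that $\cE_{w_0}\cap B(\xi_0,2\delta')\subseteq\Omega$ and $\cN_{w_0}\cap B(\Lambda_0,2\delta')\subseteq\Omega'$. Lift $\gamma_0$ to a path $\kappa$ in $K$, so that $\kappa(0)=I$ and $\gamma_0(t)=\kappa(t)\cdot\Lambda_0$. For a path $\gamma$ write $\tilde\gamma(t)=\kappa(t)^{-1}\cdot\gamma(t)$, and define
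\[
\Phi'(w):=\{(\xi,\gamma)\in\Phi(w):\ a(\xi)\in\Omega,\ b(\tilde\gamma(t))\in\Omega'\text{ for all }t\}.
\]
Since $\|\tilde\gamma(t)-\Lambda_0\|=\|\gamma(t)-\gamma_0(t)\|$, the inclusions (\ref{sandwich}) hold once $\epsilon_w<\min(\delta,\delta')$.

The point $\kappa(1)^{-1}\cdot\Lambda(w)$ tends to $\kappa(1)^{-1}\cdot\gamma_0(1)=\Lambda_0$, so it lies in $b^{-1}(\Omega')$ for $w$ near $w_0$. The map $(\xi,\gamma)\mapsto(\xi,\tilde\gamma)$ is a homeomorphism from $\Phi'(w)$ onto the homotopy fibre over this point of
\[
f:a^{-1}(\Omega)\longrightarrow b^{-1}(\Omega').
\]
As $\Omega$ and $\Omega'$ are contractible, the inclusions of $a^{-1}(\xi_0)$ and $b^{-1}(\Lambda_0)$ in these two spaces are weak equivalences. By Step 2 and (T1), the displayed map is $(2k+1)$-connected. Hence $\Phi'(w)$ is $2k$-connected.
\end{proof}

We can now prove the main theorem. It also prescribes the characteristic polynomial of the realization.

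\begin{theorem}[Continuous realization]\label{thm:main}
Let $X$ be paracompact with $\dim X\le q$. Let $(W_x)$ be a continuous family of strictly proper $p\times m$ rational matrices, and let $(\chi_x)$ be a continuous family of monic polynomials of degree $N$.
\begin{itemize}
\item[(a)] If $(W_x,\chi_x)\in Z_{\lfloor q/2\rfloor}$ for all $x$, then $(W_x)$ has a continuous balanced realization of order $N$ with characteristic polynomial $\chi_x$.
\item[(b)] If $q\ge1$, all $W_x$ and $\chi_x$ have real coefficients, and $(W_x,\chi_x)\in Z_q$ for all $x$, then there is such a realization with real matrices.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $k=\lfloor q/2\rfloor$, so that $\dim X\le2k+1$. The map $x\mapsto w(x)=(W_x,\chi_x)\in Z_k$ is continuous. We apply Theorem~\ref{thm:mic} with $\ell=2k$ to the sets $\Phi(w(x))$, which are closed and $2k$-connected by Lemma~\ref{lem:global}.

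Let $w_0\in Z_k$, $y_0\in\Phi(w_0)$ and $\delta>0$. By Lemma~\ref{lem:local}, $\Phi(w)$ meets $B(y_0,2\delta)$ for all $w\in Z_k$ near $w_0$. This gives condition (a) of Theorem~\ref{thm:mic}.

For $(\xi,\gamma)\in\Phi(w)$, the pair $w$ is a continuous function of $\xi$. So if $\delta''\le\delta'$ is small enough, then $\Phi(w)$ meets $B(y_0,\delta'')$ only when $w$ is close enough to $w_0$ for Lemma~\ref{lem:local} to apply. A sphere of dimension at most $2k$ in $\Phi(w)\cap B(y_0,\delta'')$ then lies in $\Phi'(w)$ and contracts there, inside $B(y_0,2\delta)$. This gives condition (b).

We obtain a continuous map $x\mapsto(\xi(x),\gamma_x)\in\Phi(w(x))$. Its first component is the required realization.

(b) We repeat the argument with real triples, real matrices and $K=\Or(N)$. Lemmas~\ref{lem:bal}--\ref{lem:rho} hold with the same proofs, except for the form of the stabilizers. In (\ref{stab}), a real root now contributes orthogonal groups. A conjugate pair of nonreal roots contributes unitary groups, acting on the associated real invariant subspaces. By (T3), the quotient $K_{f(\xi)}/K_\xi$, and hence $\Phi(w)$, is $(q-1)$-connected for real $w\in Z_q$.

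Steps 1 and 3 of Lemma~\ref{lem:local} do not use the form of the stabilizers. In Step 2, each factor still contains the reflection in its subspace and acts irreducibly on that subspace. So (\ref{fibmap}) again splits as a product, now over the real roots and the conjugate pairs. Suppose that $\zeta$ is nonreal, or that it is real with $\dim M'_\zeta\ge q+1$. Then the base in Case I is $q$-connected and the fibre there is $(q-1)$-connected, so (\ref{factor}) is $q$-connected. Suppose that $\zeta$ is real and $\dim M'_\zeta=q$. Each $Q'_\omega$ has real dimension at least $q$, and at least $2q$ if $\omega$ is nonreal. So $J_\zeta$ consists of one real root, and both spaces are points, as in Case II.

Thus $\Phi'(w)$ is $(q-1)$-connected, and Theorem~\ref{thm:mic} applies with $\ell=q-1$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $X$ be paracompact with $\dim X\le q$, and let $(W_x)$ be a continuous family of strictly proper rational matrices. Let $(\varphi_x)$ and $(\theta_x)$ be continuous families of monic polynomials of degrees $r$ and $s$. Assume that $\psi_{W_x}$ divides $\varphi_x$ and that every root of $\varphi_x$ is a root of $\theta_x$. Then $(W_x)$ has a continuous balanced realization of order $r+s\lfloor q/2\rfloor$. If all the data are real and $q\ge1$, then it has a real one of order $r+sq$.
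\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\chi_x=\varphi_x\theta_x^k$, with $k=\lfloor q/2\rfloor$ in the first case and $k=q$ in the second.
\end{proof}

\begin{example}
The characteristic polynomial of any continuous realization can serve as $\varphi_x$. So a family without any such $\varphi_x$ has no continuous realization. For instance, let $X=[0,1]$ and $W_x=x/(z-\sin(1/x))$, extended by zero at $x=0$. This family is continuous and has McMillan degree at most one. In a continuous realization, every point of $[-1,1]$ would be an eigenvalue of $F(0)$, which is impossible.
\end{example}

Analytic families do not behave in this way. The integrality argument in the next proof is familiar from realization theory over rings~\cite{RWK,RS}.

\begin{corollary}\label{cor:an}
Let $X$ be a connected analytic manifold of dimension $q$, and let $(W_x)$ be an analytic family of strictly proper rational matrices. If each $W_x$ has McMillan degree at most $r$ and at most $s$ distinct poles, then $(W_x)$ has a continuous balanced realization of order at most $r+s\lfloor q/2\rfloor$.
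\end{corollary}

\begin{proof}
We may assume that $r\ge1$ is the largest McMillan degree that occurs. Choose an $r\times r$ submatrix $\cH$ of $[W_{i+j}]$ whose determinant is not identically zero. Let $\cH'$ be the submatrix of $[W_{i+j+1}]$ in the same position. Let $c_1,c_2,\ldots$ be the columns of $[W_{i+j}]$, restricted to the rows used in $\cH$.

Consider the dense open set where $\det\cH\ne0$. There we may factor the Hankel matrix through a minimal realization $(F,G,H)$. This shows that $\mathcal F:=\cH'\cH^{-1}$ is similar to $F$ and that $\mathcal Fc_i=c_{i+m}$ for all $i$.

Fix $x_0\in X$, and let $\mathcal O$ be the ring of germs at $x_0$ of complex-valued analytic functions. It is a Noetherian, integrally closed domain. The submodule of $\mathcal O^r$ generated by the $c_i$ is finitely generated, has rank $r$, and is invariant under $\mathcal F$. Hence the eigenvalues of $\mathcal F$ are integral over $\mathcal O$. It follows that the characteristic polynomial $\varphi$ of $\mathcal F$ and its monic squarefree part $\theta$, both formed over the fraction field, have coefficients in $\mathcal O$. Moreover $\varphi$ divides $\theta^r$ in $\mathcal O[z]$.

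On a dense open subset of a neighbourhood of $x_0$, the polynomials $\varphi_x$ and $\theta_x$ are $\psi_{W_x}$ and its squarefree part. The local definitions therefore agree on overlaps. They give analytic families $(\varphi_x)$ and $(\theta_x)$ on $X$, and $\theta_x$ has a constant degree, which is at most $s$. By Lemma~\ref{lem:proper} with $N=r$, the polynomial $\psi_{W_x}$ divides $\varphi_x$ for every $x$. Now apply Corollary~\ref{cor:main}.
\end{proof}

\section{Continuous linearizations of Rosenbrock system matrices}\label{sec:lin}
We now insert these realizations in the pencil (\ref{pencil}). In the next two theorems, the blocks $B$ and $C$ of (\ref{sys}) may depend polynomially on $\lam$, and $D$ may be rectangular.

\begin{theorem}[Continuous linearization]\label{thm:poly}
Let $X$ be paracompact with $\dim X\le q$, and let $(P_x)$ be a continuous family of matrix polynomials with $\nu(P_x)\le r$. Then $(P_x)$ has a continuous linearization $(L_x)$ of the form (\ref{pencil}) with $N=r+\lfloor q/2\rfloor$ states and with the following properties.
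\begin{itemize}
\item[(a)] For each $x$, a unitary change of the states turns $L_x$ into the direct sum of $I_{N-\nu(P_x)}$ and a strongly minimal linearization of $P_x$. In particular, $L_x$ and $P_x$ have the same minimal indices.
\item[(b)] If $P_x=\mathcal S_x$ is a system matrix (\ref{sys}), then the leading $(N+n)\times(N+n)$ block of $L_x$ is a linearization of $A_x$, and its Schur complement in $L_x$ is the transfer function $R_x$.
\end{itemize}
\end{theorem}

\begin{proof}
The pole polynomial of $W_{P_x}$ is $z^{\nu(P_x)}$. Theorem~\ref{thm:main} with $\chi_x=z^N$ gives a continuous balanced realization $(F,G,H)$ with $F$ nilpotent. Thus $E:=(I-\lam F)^{-1}=\sum_{j<N}\lam^jF^j$ is a continuous family of unimodular matrices, and the pencil (\ref{pencil}) satisfies
\begin{equation}\label{UV}
\begin{bmatrix}E&0\\-\lam HE&I\end{bmatrix}L_x\begin{bmatrix}I&\lam EG\\0&I\end{bmatrix}=I_N\oplus P_x .
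\end{equation}
The summand $F'$ in Lemma~\ref{lem:bal} is normal and nilpotent, hence zero. This proves (a).

For (b), keep the first $n$ columns of $G$ and the first $n$ rows of $H$. The resulting triple realizes $W_{A_x}$, and its pencil (\ref{pencil}) is the leading block of $L_x$. So (\ref{UV}) applies to that block. The last assertion is the quotient formula for Schur complements.
\end{proof}

\begin{example}
Let $d_A=2$ and $d_D=1$ in (\ref{sys}). Suppose that the system depends continuously on three real parameters, and that the leading coefficient of $A_x$ always has rank at most $r$. Its rank, range and kernel may all vary. The Fiedler pencils of~\cite{BB} have $n$ states. Theorem~\ref{thm:poly} gives a continuous linearization with $r+1$ states, whatever the value of $n$.
\end{example}

\begin{remark}
The Rosenbrock linearizations of~\cite{BB} have constant coupling blocks and use block diagonal unimodular transformations. When $B$ and $C$ are constant in $\lam$, this form can be retained. Let $\nu(A_x)\le r_A$ and $\nu(D_x)\le r_D$, and let $L^A_x$ and $L^D_x$ be the pencils that Theorem~\ref{thm:poly} gives for $A_x$ and $D_x$. Form
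\[
\left[\begin{array}{c|c}L^A_x&-(0\oplus B_x)\\ \hline 0\oplus C_x&L^D_x\end{array}\right].
\]
The transformations (\ref{UV}) of the two diagonal blocks leave the coupling blocks unchanged. So this is a continuous linearization of that form, with $r_A+r_D+2\lfloor q/2\rfloor$ states.
\end{remark}

If only the transfer function is of interest, then the $n$ internal variables of (\ref{sys}) need not be kept.

\begin{theorem}\label{thm:rat}
Let $X$ be a connected analytic manifold of dimension $q$, and let $(\mathcal S_x)$ be an analytic family of system matrices with $A_x(0)$ nonsingular for all $x$. Suppose that each $R_x$ has $\nu(R_x)\le r$ and at most $s$ distinct poles in $\C\cup\{\infty\}$. Then there is a continuous family of pencils (\ref{pencil}) with transfer function $R_x$ and at most $r+s\lfloor q/2\rfloor$ states. For each $x$, a unitary change of the states turns the pencil into the direct sum of a strongly minimal linearization of $R_x$ and a pencil $I-\lam F'$ with $F'$ normal.
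\end{theorem}

\begin{proof}
The Taylor coefficients of $R_x$ at $0$ are analytic in $x$, and the poles of $W_{R_x}$ are reciprocals of poles of $R_x$. Apply Corollary~\ref{cor:an} to $(W_{R_x})$, and then Lemma~\ref{lem:bal}.
\end{proof}

A shift of $\lam$ replaces $0$ by any other fixed point at which all $A_x$ are nonsingular.

\section{Lower bounds}\label{sec:lower}
Let $\mathcal T=\{0,1,\frac12,\frac13,\ldots\}$ and
\[
X_k:=\{tvv^*:\ t\in\mathcal T,\ v\in\C^{k+1},\ \|v\|=1\}.
\]
This compact set of matrices is a countable union of copies of $\C\mathbb P^k$ and a point, so $\dim X_k=2k$. Its analogue $X_k^\R$, with $v\in\R^{k+1}$, has dimension $k$. The proofs below also apply with $\mathcal T=[0,1]$, in which case $X_k$ is a semialgebraic cone of dimension $2k+1$.

\begin{lemma}\label{lem:BU}
Let $\ell\ge1$. Suppose that $I_{\ell-1}\oplus x=H(x)G(x)$ for $x$ near $0$ in $X_k$, where $G$ and $H$ are continuous and $G$ has $N$ rows. Then $N\ge\ell+k$. The same holds on $X_k^\R$ for real $G$ and $H$.
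\end{lemma}

\begin{proof}
Partition $H$ into block rows $H_1,H_2$ and $G$ into block columns $G_1,G_2$, so that
\[
H_1G_1=I_{\ell-1},\qquad H_1G_2=0,\qquad H_2G_2=x .
\]
Then $\ker H_1(x)$ has dimension $N-\ell+1$. For $x$ near $0$, the orthogonal projector $\Pi$ onto $\ker H_1(0)$ is injective on $\ker H_1(x)$. Fix a small positive $t\in\mathcal T$. For a unit vector $v$, the vector $G_2(tvv^*)v$ lies in $\ker H_1(tvv^*)$. It is nonzero, since $H_2$ maps it to $tv$. Thus $v\mapsto\Pi G_2(tvv^*)v$ is an odd continuous map without zeros from the unit sphere of $\C^{k+1}$ to $\ker H_1(0)$. The Borsuk--Ulam theorem gives $N-\ell+1\ge k+1$. The real case is identical.
\end{proof}

\begin{lemma}\label{lem:fact}
Let $M$ be a constant matrix, and let the pencil $L(\lam)$ satisfy (\ref{lin}) with $P(\lam)=\lam^2M$. Then
\[
U(0)L(\lam)V(0)=(I_N\oplus0)+\lam\begin{bmatrix}*&-G\\H&J\end{bmatrix},\qquad\text{where }J=0\text{ and }HG=M .
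\]
\end{lemma}

\begin{proof}
The constant term is given by (\ref{lin}) at $\lam=0$. Let $Q(\lam)$ be the last block column of $V(0)^{-1}V(\lam)$, and write
\[
Q(\lam)=\begin{bmatrix}0\\I\end{bmatrix}+\lam\begin{bmatrix}Q_1\\Q_2\end{bmatrix}+O(\lam^2).
\]
By (\ref{lin}),
\[
U(0)L(\lam)V(0)\,Q(\lam)=U(0)U(\lam)^{-1}\begin{bmatrix}0\\ \lam^2M\end{bmatrix}=\begin{bmatrix}0\\ \lam^2M\end{bmatrix}+O(\lam^3).
\]
The terms in $\lam$ give $Q_1=G$ and $J=0$. The terms in $\lam^2$ in the second block row then give $HG=M$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $q\ge0$, $k=\lfloor q/2\rfloor$ and $1\le s\le r$.
\begin{itemize}
\item[(a)] The family $P_x=\lam^2(I_{r-1}\oplus x)$ on $X_k$ has $\nu(P_x)\le r$. Every continuous linearization of it has at least $r+k$ states.
\item[(b)] Write $r=r_1+\cdots+r_s$ with all $r_j\ge1$. The family
\[
W_x(z)=\bigoplus_{j=1}^s\frac{I_{r_j-1}\oplus x}{z-j}
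\]
on $X_k$ satisfies the hypotheses of Corollary~\ref{cor:main}. Every continuous realization of it has order at least $r+sk$.
\item[(c)] For the family given by the same formula on $X_q^\R$, every real continuous realization has order at least $r+sq$.
\end{itemize}
These lower bounds already hold on every neighbourhood of $x=0$.
\end{theorem}

\begin{proof}
(a) We have $\nu(P_x)=\rank(I_{r-1}\oplus x)\le r$. By Lemma~\ref{lem:fact}, a continuous linearization with $N$ states gives a continuous factorization of $I_{r-1}\oplus x$ through $\C^N$. Now apply Lemma~\ref{lem:BU}.

(b) The hypotheses hold with $\varphi=\prod_j(z-j)^{r_j}$ and $\theta=\prod_j(z-j)$. Let $(F,G,H)$ be a continuous realization of order $N$ near $0$. Around each point $j=1,\ldots,s$ draw a circle of radius less than $1/2$ whose closed disc contains no eigenvalue of $F(0)$ other than $j$. For $x$ near $0$, the corresponding spectral projector $\Pi_j(x)$ of $F(x)$ is continuous and has constant rank $N_j$, and $\sum_jN_j\le N$.

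Integrating $W_x(z)=H(zI-F)^{-1}G$ over the $j$th circle shows that $I_{r_j-1}\oplus x$ is a diagonal block of $H(x)\Pi_j(x)G(x)$. Let the columns of $Q$ be a basis of the range of $\Pi_j(0)$. For $x$ near $0$, the columns of $\Pi_j(x)Q$ are a basis of the range of $\Pi_j(x)$. Hence $\Pi_j(x)$, and with it $I_{r_j-1}\oplus x$, factors continuously through $\C^{N_j}$. Lemma~\ref{lem:BU} gives $N_j\ge r_j+k$, and summing over $j$ proves (b).

(c) The circles have real centres, so the projectors $\Pi_j(x)$ are real. The real case of Lemma~\ref{lem:BU} now gives $N_j\ge r_j+q$.
\end{proof}

For $r\ge2$, the family in (a) consists of system matrices (\ref{sys}), with $A=\lam^2I_{r-1}$, $B=0$, $C=0$ and $D=\lam^2x$.

Finally, we show that the regularity in our theorems cannot be raised much. The first-order argument below is modelled on the link between factorizations of linear matrices and zero blocks~\cite{FR}.

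\begin{example}\label{ex:holder}
Fix $m\ge1$. Let $(i_\ell,j_\ell)_{\ell\ge0}$ run through every pair in $\{1,\ldots,m\}^2$ infinitely often. For $2^{-\ell-1}\le x\le2^{-\ell}$ put
\[
M(x)=\min\{x-2^{-\ell-1},\,2^{-\ell}-x\}\,e_{i_\ell}e_{j_\ell}^T,
\]
where $e_1,\ldots,e_m$ is the standard basis, and put $M(0)=0$. Then $M$ is Lipschitz on $[0,1]$ and has rank at most one. By Corollary~\ref{cor:main} and Theorem~\ref{thm:poly}, the family $M(x)/z$ has a continuous realization of order one, and $\lam^2M(x)$ has a continuous linearization with one state.

Now suppose that a realization of order $N$, or a linearization with $N$ states together with its transformations, is H\"older continuous with exponent $\alpha>1/2$. In both cases $M(x)=H(x)G(x)$, where $G$ has $N$ rows and $G,H$ are H\"older continuous with exponent $\alpha$. In the second case this follows from Lemma~\ref{lem:fact}. If $N<m$, then there are nonzero vectors $u,y$ with $G(0)u=0$ and $y^TH(0)=0$. Hence
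\[
y^TM(x)u=y^T\big(H(x)-H(0)\big)\big(G(x)-G(0)\big)u=O(x^{2\alpha})=o(x).
\]
At the midpoints of the dyadic intervals, the left side equals $y_{i_\ell}u_{j_\ell}x/3$. So $y_iu_j=0$ for all $i$ and $j$, a contradiction. Therefore $N\ge m$, although $r=s=q=1$.
\end{example}

\section{Conclusions}
Over a $q$-dimensional parameter space, requiring a complex linearization of a matrix polynomial to be continuous costs at most $\lfloor q/2\rfloor$ states beyond the largest minimal number of states. For transfer functions that satisfy the denominator hypotheses of Corollary~\ref{cor:main}, the same cost is paid once for each of the $s$ poles. Both bounds are exact in the worst case. They need not be attained by a given family, and we do not claim that the bound for analytic families on manifolds is sharp. The upper bounds rest on a selection theorem, so they give existence and not an algorithm. Computing such pencils remains an open problem.

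\end{document}
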